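# One averaging argument for the minimax lower bounds in a semiparametric multivariate partially linear model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider estimation of the functional component of a partially linear model, when that component has Lipschitz smoothness α on $[0,1]^q$. Levine (2014) gave lower bounds of order $n^{-2\alpha/(2\alpha+q)}$ for its pointwise and integrated squared risks, under fixed and random designs. We derive all four bounds from one lemma, proved with the Cauchy–Schwarz inequality and a pairing. The lemma gives a single finite family of functions whose average risk is large at many points at once, so the $L_2$ bound is just the integral of the pointwise bound. We assume a quadratic Kullback–Leibler condition on the error density and, for the pointwise risk under random design, a design density bounded near the point. For the equispaced design, with i.i.d. linear covariates and finite variances, we also prove a matching upper bound.

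*Key words and phrases:* Partially linear model, functional component, minimax lower bound, Hellinger affinity, overlapping bumps.

## 1. Introduction

A partially linear model keeps a linear form for some predictors and leaves the effect of the others unspecified. A well-known early application is the study of weather and electricity sales by Engle, Granger, Rice and Weiss (1986). We work with $n$ observations

$$Y_i=a+X_i'\beta+f(U_i)+\varepsilon_i, \tag{1.1}$$

where $X_i\in\mathbb R^p$, $U_i\in S=[0,1]^q$, and $f$ lies in a Lipschitz ball $\Lambda^\alpha(M)$. The errors are i.i.d. and independent of the covariates. Their density $p_\varepsilon$ is assumed to satisfy, for some $p_*,v_0>0$,

$$\int p_\varepsilon(y)\log\frac{p_\varepsilon(y)}{p_\varepsilon(y+v)}\,dy\le p_*v^2\qquad\text{for }|v|<v_0. \tag{1.2}$$

Without the linear part, the optimal rate $n^{-\alpha/(2\alpha+q)}$ goes back to Stone (1980, 1982). Difference based estimators for (1.1) were studied by Wang, Brown and Cai (2011) for $q=1$ and by Brown, Levine and Wang (2014) for general $q$. Levine (2014, Theorems 2.2 and 3.6) added the lower bounds. His four arguments reduce estimation to testing, and they rely on two-point testing bounds, the Varshamov–Gilbert bound and Fano's lemma. His statements need some care about their hypotheses, which we discuss in Remarks 2.3 and 3.2.

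The shortest earlier route known to us uses two hypotheses for the pointwise risk and Assouad's lemma for the $L_2$ risk; see Tsybakov (2009, Chapter 2), and Györfi, Kohler, Krzyżak and Walk (2002, Chapter 3) for a direct Gaussian version of the second part. One takes disjoint bumps, compares the $L_2$ loss with a Hamming loss, converts the estimator into one test per bump, and bounds the testing errors through a divergence. Another route is the van Trees inequality (Gill and Levit (1995); see Young (2026) for a recent pointwise refinement). It requires one to establish differentiability of the model and to bound the Fisher information of both the model and a prior.

Our proof borrows two classical ideas. Averaging over a hypercube and changing one coordinate is due to Bretagnolle and Huber (1979) and Assouad (1983). Bounding two risks through the Hellinger affinity goes back to Le Cam (1973) and Has'minskii and Ibragimov (1975); see also Weiss and Weinstein (1985).

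What we contribute is the way they are combined: *the bumps overlap so that their plateaus cover $S$, and the coordinate to be changed is chosen after the point of estimation.* The pointwise argument is then the whole proof. We never compute an $L_2$ separation, construct a test, or use a Hamming or total variation distance. Since orthogonality plays no role, we may also center each bump by subtracting a constant. Our functions therefore satisfy the identifiability condition of the model, which the nonnegative bumps in Levine (2014) do not.

Section 2 proves the lemma and treats the fixed design. Section 3 applies the same lemma to the random design.

## 2. The minimax rate for the deterministic design case

Let $\alpha,M>0$ and $r=\lfloor\alpha\rfloor$. The ball $\Lambda^\alpha(M)$ is the set of functions on $S$ whose partial derivatives satisfy

$$|D^jf|\le M\quad(|j|\le r),\qquad |D^jf(v)-D^jf(w)|\le M\|v-w\|^{\alpha-r}\quad(|j|=r). \tag{2.1}$$

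The proofs are unchanged if one takes $r=\alpha-1$ for integer $\alpha$. The intercept is identified by centering $f$ with respect to a probability measure $G$ on $S$, so we put

$$\Lambda_G=\Big\{f\in\Lambda^\alpha(M):\int f\,dG=0\Big\}.$$

In the deterministic design, $G$ is Lebesgue measure, $n=m^q$, and the $U_i$ run through the grid $\{1/m,2/m,\dots,1\}^q$.

An estimator $T$ is a jointly measurable function of $u\in S$ and of all the data $(X_i,U_i,Y_i)_{i\le n}$. Write $R_f(u)=\mathbb E_f(T(u)-f(u))^2$. The two minimax risks are

$$\mathcal R_n(U_0)=\inf_T\sup_{f\in\Lambda_G}R_f(U_0),\qquad \mathcal R_n(L_2)=\inf_T\sup_{f\in\Lambda_G}\int_SR_f(u)\,du.$$

Here $a$ and $\beta$ are arbitrary but fixed. A lower bound for these risks remains valid if the supremum is extended to all of $\Lambda^\alpha(M)$, or over $a$ and $\beta$.

Throughout, $h=n^{-1/(2\alpha+q)}$, so that $nh^{2\alpha+q}=1$. We denote by $Q_u$ the closed cube of side $3h$ centered at $u$. The following lemma allows any joint distribution of the covariates, so it serves both designs.

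**Lemma 2.1.** *Assume (1.2). Let $G$ be a probability measure on $S$, let $A>0$, and let $n$ be so large that $Ah^q\le1/2$. There is a finite family $(f_\omega)_{\omega\in\Omega}$ in $\Lambda_G$ such that every estimator satisfies*

$$\frac1{|\Omega|}\sum_{\omega\in\Omega}R_{f_\omega}(u)\ge c\,h^{2\alpha} \tag{2.2}$$

*at every point $u\in S$ for which*

$$G(Q_u)\le Ah^q\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\mathbb P(U_i\in Q_u)\le Ah^q. \tag{2.3}$$

*The constant $c>0$ depends only on $\alpha,q,M,p_*,v_0$ and $A$.*

*Proof.* (a) *Two functions.* Let $\rho(v)=\int\sqrt{p_\varepsilon(y)p_\varepsilon(y+v)}\,dy\in[0,1]$. Since $\sqrt t\ge1+\frac12\log t$, condition (1.2) gives $\rho(v)\ge1-p_*v^2/2$ for $|v|<v_0$. Hence $\rho(v)\ge1-\kappa v^2$ for all $v$, where $\kappa=\max(p_*/2,\,v_0^{-2})$.

The data have density $L_f=\prod_ip_\varepsilon(y_i-a-x_i'\beta-f(u_i))$ with respect to the product of the law of the covariates and Lebesgue measure on $\mathbb R^n$. For two functions $f$ and $f+\Phi$,

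$$\int\sqrt{L_fL_{f+\Phi}}=\mathbb E\prod_i\rho(\Phi(U_i))\ge1-\kappa\sum_i\mathbb E\,\Phi^2(U_i),$$

because $\prod\rho_i\ge1-\sum(1-\rho_i)$ for numbers in $[0,1]$. Now multiply the triangle inequality

$$|T(u)-f(u)|+|T(u)-f(u)-\Phi(u)|\ge|\Phi(u)|$$

by $\sqrt{L_fL_{f+\Phi}}$ and integrate. Applying Cauchy–Schwarz to each term on the left gives

$$\sqrt{R_f(u)}+\sqrt{R_{f+\Phi}(u)}\ \ge\ |\Phi(u)|\Big(1-\kappa\sum_i\mathbb E\,\Phi^2(U_i)\Big). \tag{2.4}$$

(b) *The family.* Fix a smooth $K:\mathbb R^q\to[0,1]$ that equals 1 on $[-\frac12,\frac12]^q$ and vanishes outside $(-1,1)^q$. Let $I=\{0,\dots,\lceil1/h\rceil\}^q$ and $\Omega=\{0,1\}^I$. For a constant $b>0$ chosen below, define

$$K_k(u)=K(u/h-k),\qquad\mu_k=\int K_k\,dG,\qquad\Phi_k=bh^\alpha(K_k-\mu_k),\qquad f_\omega=\sum_{k\in I}\omega_k\Phi_k.$$

Then $\int f_\omega\,dG=0$, and $f_\omega(u)=bh^\alpha F(u/h)$ with $F(x)=\sum_k\omega_kK(x-k)-\sum_k\omega_k\mu_k$.

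Each point lies in at most $2^q$ of the cubes $k+(-1,1)^q$. Thus $|F|\le2^q$, and the derivatives of $F$ up to order $r+1$ are bounded independently of $\omega$, $n$ and $G$. A bounded Lipschitz function is Hölder of every exponent in $[0,1]$, so $F$ satisfies (2.1) on $\mathbb R^q$ with some $B=B(\alpha,q)$ in place of $M$. The rescaling $F\mapsto h^\alpha F(\cdot/h)$ preserves these inequalities because $h\le1$. With

$$b=\min\{M/B,\ (4\kappa A)^{-1/2}\},$$

every $f_\omega$ therefore lies in $\Lambda_G$.

(c) *The pairing.* Let $u$ satisfy (2.3), and let $k\in I$ be a lattice point nearest to $u/h$. Then $K_k(u)=1$ and $0\le K_k\le\mathbf 1_{Q_u}$, so $\mu_k\le Ah^q\le\frac12$. Using $(K_k-\mu_k)^2\le K_k+\mu_k$, we obtain

$$\Phi_k(u)\ge\tfrac12bh^\alpha,\qquad\kappa\sum_i\mathbb E\,\Phi_k^2(U_i)\le\kappa b^2h^{2\alpha}\cdot2Anh^q=2\kappa Ab^2\le\tfrac12.$$

Changing the coordinate $\omega_k$ splits the family into pairs $\{f,f+\Phi_k\}$. By (2.4), the square roots of the two risks in each pair have mean at least $bh^\alpha/8$. The two risks then have mean at least $b^2h^{2\alpha}/64$. Averaging over the pairs gives (2.2) with $c=b^2/64$. □

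The family does not depend on $u$, so (2.2) can be either evaluated at a point or integrated. This gives both lower bounds of the next theorem, which corresponds to Theorem 2.2 of Levine (2014). That paper quotes the upper bounds from Brown, Levine and Wang (2014). We prove them directly, for a different estimator, to keep the result self-contained.

**Theorem 2.2.** *Consider model (1.1) with the deterministic design and any $\alpha,M>0$. The following hold for all sufficiently large $n=m^q$ and all $U_0\in[0,1]^q$.*

1. *If (1.2) holds, then $\mathcal R_n(U_0)$ and $\mathcal R_n(L_2)$ are at least $c\,n^{-2\alpha/(2\alpha+q)}$, where $c=c(\alpha,q,M,p_*,v_0)>0$.*

2. *Suppose that the errors have mean zero and variance $\sigma^2<\infty$, and that the $X_i$ are independent copies of a vector $X$ with covariance matrix $\Sigma_X$. Then both risks are at most $C(M^2+\sigma^2+\beta'\Sigma_X\beta)\,n^{-2\alpha/(2\alpha+q)}$, where $C=C(\alpha,q)$. This bound is achieved by an estimator that uses neither $a$ nor $\beta$.*

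*Under both sets of assumptions, $n^{-\alpha/(2\alpha+q)}$ is therefore the optimal rate at a point and in $L_2[0,1]^q$.*

**Remark 2.3.** Levine (2014) writes condition (1.2) for the marginal density of $X'\beta+\varepsilon$. If this is required for every value of the unknown $\beta$, then $\beta=0$ gives our assumption. If it is required at just one $\beta$, part 1 applies with $X'\beta+\varepsilon$ as the error. It then covers all estimators based on the $(U_i,Y_i)$, which is the experiment whose divergences that paper computes.

For estimators that also see the $X_i$, the marginal condition at one $\beta\ne0$ is not sufficient. Take $p=q=1$, $\alpha=\frac12$, $a=0$, $\beta=1$, $X$ standard normal and $\varepsilon$ uniform on $[-1,1]$. The log-density of $X+\varepsilon$ is $-y^2/2$ plus a convex function, so the marginal condition holds with $p_*=\frac12$. However, the maximum of $Y_i-X_i-1$ over the $N$ design points nearest to $u$ estimates $f(u)$ with squared risk $O(N/n+N^{-2})$. For $N\asymp n^{1/3}$ this is $O(n^{-2/3})=o(n^{-1/2})$.

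*Proof of Theorem 2.2.* 1. Since $mh\ge1$, each cube $Q_u$ contains at most $(3mh+1)^q\le4^qnh^q$ design points, and its volume is $3^qh^q$. So (2.3) holds throughout $S$ with $A=4^q$. Evaluate (2.2) at $U_0$, or integrate it over $S$, and bound the average over $\omega$ by the supremum over $\Lambda_G$.

2\. Write $Y_i=\theta+f(U_i)+\xi_i$ with $\theta=a+\mathbb EX'\beta$. The $\xi_i$ are independent and centered, with variance $\tau^2=\sigma^2+\beta'\Sigma_X\beta$. Below, $C$ denotes constants depending only on $\alpha$ and $q$.

Let $s=\lceil mh\rceil\le2mh$, so that $(r+1)s\le m$ for large $n$. Given $u=(u^1,\dots,u^q)\in S$, put $l_j=\min\{\lfloor mu^j\rfloor,\ m-(r+1)s\}$. Take the block of design points whose $j$th index lies in $\{l_j+1,\dots,l_j+(r+1)s\}$ for each $j$. This block and $u$ lie in a cube of side $(r+1)s/m\le Ch$.

Sorting the indices by their residues modulo $s$ splits the block into $s^q$ product grids, each with $r+1$ nodes per axis at spacing $s/m$. On each grid, interpolate the $Y_i$ by a polynomial of degree at most $r$ in each variable. Let $\hat\eta(u)=\sum_iw_i(u)Y_i$ be the average of these $s^q$ interpolants at $u$.

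These weights reproduce polynomials of degree at most $r$. Each Lagrange basis polynomial is a product of $qr$ factors, each bounded in absolute value at $u$ by $r+1$. Thus $|w_i(u)|\le Cs^{-q}$ on the block, and

$$\sum_i|w_i(u)|\le C,\qquad\sum_iw_i^2(u)\le Cs^{-q}\le\frac C{nh^q}=Ch^{2\alpha}.$$

On the block, $f$ differs from its Taylor polynomial of degree $r$ at $u$ by at most $CMh^\alpha$. Hence $e(u)=\hat\eta(u)-\theta-f(u)$ satisfies $|\mathbb Ee(u)|\le CMh^\alpha$ and $\operatorname{Var}e(u)\le C\tau^2h^{2\alpha}$.

Finally, set $\hat f=\hat\eta-\int_S\hat\eta$. Since $\int_Sf=0$, we have $\hat f-f=e-\int_Se$. For every $u\in S$, therefore,

$$\mathbb E(\hat f(u)-f(u))^2\le4\sup_{v\in S}\mathbb Ee^2(v)\le C(M^2+\tau^2)h^{2\alpha}.$$

Both upper bounds follow. □

## 3. Minimax lower bounds for the random design case

Now let the pairs $(X_i,U_i)$ be i.i.d., with any dependence between $X_i$ and $U_i$. We take $G$ to be the law of $U_1$, so that the centering in $\Lambda_G$ reads $\mathbb Ef(U_1)=0$. The next result gives the two inequalities of Theorem 3.6 in Levine (2014).

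**Theorem 3.1.** *Consider model (1.1) with the random design and any $\alpha,M>0$, and assume (1.2).*

1. *Let $U_0\in[0,1]^q$. If $G$ has a density $g$ that is bounded by a constant $g_*>0$ in a neighborhood of $U_0$, then*
$$\liminf_{n\to\infty}\ n^{2\alpha/(2\alpha+q)}\,\mathcal R_n(U_0)\ge c_1>0.$$

2. *For every $G$,*
$$\liminf_{n\to\infty}\ n^{2\alpha/(2\alpha+q)}\,\mathcal R_n(L_2)\ge c_2>0.$$

*The constants depend only on $\alpha,q,M,p_*,v_0$ and, in the case of $c_1$, on $g_*$.*

**Remark 3.2.** Levine's Theorem 3.6 does not list its assumptions. Its proof reuses the Kullback–Leibler bound from the fixed design, and boundedness of $g$ is assumed in his preceding Theorem 3.4.

Part 1 is false without some restriction on $g$. Take $q=1$, $\alpha=\frac12$, $g(u)=1/(2\sqrt u)$ and Gaussian errors. The statistic $(n\sqrt t)^{-1}\sum_i(Y_i-a-X_i'\beta)\mathbf 1\{U_i\le t\}$ estimates $f(0)$ with squared risk $O(t+1/(n\sqrt t))$. For $t=n^{-2/3}$ this is $o(n^{-1/2})$.

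We neither use nor prove the random design upper bound, which Levine states separately and without proof as Theorem 3.4. That bound needs more than boundedness of $g$. If $g$ vanishes on a ball in $S$, then $f=0$ and a small fixed bump supported in that ball both lie in $\Lambda_G$ and give the same distribution of the data. No estimator is then consistent at both.

*Proof of Theorem 3.1.* Both conditions in (2.3) now say that $G(Q_u)\le Ah^q$.

1. For large $n$ this holds at $u=U_0$ with $A=3^qg_*$. Apply (2.2).

2. By Fubini's theorem, $\int_SG(Q_u)\,du\le(3h)^q$. By Markov's inequality, (2.3) then holds with $A=2\cdot3^q$ on a subset of $S$ of Lebesgue measure at least $\frac12$. Integrating (2.2) over this subset gives $\mathcal R_n(L_2)\ge ch^{2\alpha}/2$ for large $n$. □

## 4. Acknowledgements

Besides the ideas credited in the Introduction, we have used condition (1.2) and the scaling of bump functions in their standard form, as in Tsybakov (2009). The estimator in Theorem 2.2 is an elementary variant of local polynomial smoothing. The examples in the remarks illustrate known phenomena, namely faster rates under errors with a discontinuous density and under designs with a pole. For the latter, see Gaïffas (2004).
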